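# Exact unicolor clustering: Exhaustive search has the optimal leading exponent under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A genetic test for a severe disorder should almost never flag an unaffected individual. Huynh and Hormozdiari modeled this requirement as **U**nicolor **C**lustering with **D**imensionality **R**eduction (UCDR): given $m$ samples with $n$ features, select $k$ features and an $\ell_1$ ball that contains as many cases as possible and no control. For fixed $k$, exhaustive search takes $n^k m^{k+O(1)}$ time, or $n^k m^{2k+O(1)}$ when feature weights are also learned. We prove that, assuming the Strong Exponential Time Hypothesis (SETH), neither running time can be reduced to its $(1-\varepsilon)$-th power, for any $\varepsilon>0$ and all sufficiently large fixed $k$. This holds with only $2k$ controls, and also when the features are given in advance. In contrast, for fixed $k$ and $\varepsilon$, we compute an unweighted control-free ball with at least $1-\varepsilon$ times the optimal coverage in $n^k m^{3k/4+1}$ operations, up to logarithmic factors. Our encoding also shows that, under SETH, minimizing the number of errors of a linear classifier in any fixed dimension $d\ge2$ cannot be done in $O(m^{d-\varepsilon})$ time.

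## 1 Introduction

Rare coding variants explain only a fraction of the cases of autism and related disorders, and a false diagnosis can do serious harm. A realistic aim for early prediction is therefore to recognize a subset of the affected individuals while flagging no unaffected one. Huynh and Hormozdiari [1] called this ultra-accurate disorder prediction. Their predictor, Odin, is built around a Manhattan ball in a few selected features that contains many cases and no control.

The central computational question is how quickly the best such ball can be found. A decision version of the problem is shown in [1] to be NP-complete, by a reduction in which the dimension grows. Odin accordingly tries only the cases themselves as centers, and updates the feature weights by linear programming. However, the application uses fewer than ten features, and for each fixed number $k$ of features the problem takes polynomial time. NP-completeness says nothing about the degree of that polynomial.

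**Exact classification in fixed dimension:** The same question arises for the simplest classifiers. Finding an optimal halfspace is NP-hard [2], and in dimension $d$ it takes $O(m^d)$ time by constructing a hyperplane arrangement [3]. Parameterized lower bounds for boxes and halfspaces exclude exponents $o(d)$ [4], but leave the constant in front of $d$ open. Reductions from sum problems, introduced in the plane by Gajentaan and Overmars [5], give an exponent of about $d/2$. The closest result that we know is that of Munteanu, Omlor and Phillips [6]. For linear classification they obtain roughly $m^{d/2}$ from the $k$-SUM conjecture, and roughly $m^d$ from a conjecture about another geometric problem, affine degeneracy testing.

**Difficulty specific to Manhattan balls:** A reduction for halfspaces can store information in large coefficients. An $\ell_1$ ball has only $2^k$ facet directions, and all their coefficients are $\pm1$. One might hope that this allows the coordinates to be split into two halves and searched separately. We show that such a split does speed up approximation, but that under SETH [7] no method improves the leading exponent of exact optimization.

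In this paper, we determine that exponent for UCDR and for its weighted version, as $k$ grows and assuming SETH. The costs of selecting the features, placing the center and choosing the weights multiply, as they do in exhaustive search. We also give the faster approximation algorithm, and we base the exponent $d$ for linear classification on SETH. Section 2 describes the methods and Section 3 states the results. Complete proofs are in the supplementary materials.

## 2 Methods

### 2.1 Problem definitions and notations

We write $[k]=\{1,\dots,k\}$, and logarithms have base 2. Constants in $O(\cdot)$ may depend on all fixed parameters, including $k$.

**Training data:** The input is a list of $m$ points in $\mathbb{Q}^n$, each colored *red* (control) or *blue* (case). Different samples may have the same coordinates.

**UCDR:** A solution consists of a set $I$ of $k$ features, a center $\mathbf c\in\mathbb R^I$ and a radius $r$. It *covers* $\mathbf x$ if $\sum_{i\in I}|x_i-c_i|<r$.

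- **Objective:** maximize the *value*, which is the number of covered blue points.
- **Constraint:** no red point is covered.

**Weighted UCDR (WUCDR):** A solution also specifies weights $w_i\in[0,1]$, and the distance is $\sum_{i\in I}w_i|x_i-c_i|$. Scaling the weights and the radius together changes nothing, so we may use arbitrary nonnegative weights.

**SETH:** For every $\gamma>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $V$ variables cannot be decided in $O(2^{(1-\gamma)V})$ time [7].

### 2.2 Lower bound framework

To match exhaustive search, each coordinate of the center must store almost $\log m$ Boolean variables, and so must each weight. Each selected feature must store about $\log n$ more. We pass through the following intermediate problem.

#### 2.2.1 Test systems

Fix positive integers $k,S,U$. For each $j\in[k-1]$ there are three unknowns: a *selector* $s_j\in[S]$ and integers $v_j,w_j$. A *test* is given by a vector $\mathbf b\in\{0,1\}^{k-1}$, functions $o_j:[S]\to\mathbb Z$ and an explicitly listed nonempty finite set $A\subset\mathbb Z$. It requires

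$$F:=\sum_{j<k}\bigl(b_jv_j+o_j(s_j)w_j\bigr)\in A. \tag{1}$$

A *test system* is a list of tests that includes two *domain tests* for every $j<k$: one of the form $v_j\in A$, and one of the form $w_j\in A$ with $A\subseteq[U]$. Its *size* is the sum of $|A|$ over all tests. A solution is *uniform* if every $w_j$ equals $U$.

#### 2.2.2 Reduction from satisfiability

**First Step:** We store the Boolean variables in the residues of a few integers modulo many primes. One linear form can read residues from several integers at once. For example, $3y_1+2y_2$ determines both $y_1\bmod2$ and $y_2\bmod3$. A clause involves only a few of the primes, so its form takes only slightly more values than a single $y_j$, and we can afford to list the satisfying values. Encoding assignments by residues goes back to Stockmeyer and Meyer [8], and Chen [9] used Chinese remaindering for fine-grained lower bounds in low dimension. Storing partial assignments in selectors follows Pătraşcu and Williams [10].

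**Second Step:** We remove the integer coefficients from the unknowns that will represent the center. If $v_1+v_2+v_3=0$ and $v_1+v_4+v_5=0$, then $-2v_1=v_2+v_3+v_4+v_5$. In general we need many disjoint ways of recovering each unknown, using only $o(k)$ extra unknowns. This is the defining property of the batch codes of Ishai, Kushilevitz, Ostrovsky and Sahai [11]. We use a grid construction of the kind studied in [11, 12].

**Third Step:** Each element of each set $A$ becomes two blue points near opposite facets of a large ball. A ball in the intended position covers at least one of them, and covers both when $F$ equals that element. Two repeated blue points and $2k$ red points force the intended position.

### 2.3 Approximation framework

We partition the space of centers in the manner of Overmars and Yap [13]. There are $O(m^{k/2})$ boxes, and within a box the distance to any sample is nonlinear in at most one coordinate. After rounding the numbers of covered cases, about $\sqrt m$ choices remain for each axis. Eliminating the center and radius leaves conditions that are additive over these choices. A meet-in-the-middle search [14] then handles each box in about $m^{k/4}$ time.

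## 3 Results

### 3.1 Summary of bounds

| Problem | Upper bound | Lower bound under SETH |
|---|---|---|
| UCDR, features given | $m^{k+2}$ | $m^{(1-\varepsilon)k}$ |
| UCDR | $n^km^{k+2}$ | $(n^km^k)^{1-\varepsilon}$ |
| WUCDR | $n^km^{2k+2}$ | $(n^km^{2k})^{1-\varepsilon}$ |
| UCDR within any fixed factor below 1 | $n^km^{3k/4+1}\log^{O(1)}m$ | |
| Linear classification, fixed $d\ge2$ | $m^d$ | $m^{d-\varepsilon}$ |

Table 1: Running times up to constant factors. The first three lower bounds hold for fixed $k\ge k_0(\varepsilon)$. Upper bounds count arithmetic operations, and the exact ones come from exhaustive search (Section S.1).

### 3.2 Exact unicolor clustering

The parameter $\beta$ below describes the number of features relative to the number of samples. The case $\beta=0$ has $n=k$, so no feature selection is involved.

**Theorem 1.** *Assume SETH and let $0<\varepsilon<1$. There is a $k_0$ such that the following hold for every fixed rational $\beta\ge0$, on inputs with $n\le km^\beta$.*

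*(a) For fixed $k\ge k_0$, UCDR cannot be solved in $O(m^{(1-\varepsilon)(1+\beta)k})$ time.*

*(b) For fixed $k\ge k_0$, WUCDR cannot be solved in $O(m^{(1-\varepsilon)(2+\beta)k})$ time.*

*(c) For every fixed $k\ge3$, WUCDR cannot be solved in $O(m^{(1-\varepsilon)(1+\beta)(k-1)})$ time.*

*These statements hold even with $2k$ red points and integer coordinates of $O(\log m)$ bits.*

Part (a) with $\beta=0$ concerns the center-finding step that Odin replaces by a heuristic. Part (c) has a smaller exponent than (b), but applies at the small values of $k$ used in [1].

### 3.3 Approximate unicolor clustering

**Theorem 2.** *For every fixed $k$ there are a constant $C_k$ and a deterministic algorithm with the following property. Given a UCDR instance with $m\ge2$ and $0<\varepsilon<1$, it returns a feasible solution of value at least $1-\varepsilon$ times the optimum, using*

$$O\bigl(n^k\,m^{3k/4+1}\,(\varepsilon^{-1}\log m)^{C_k}\bigr)$$

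*arithmetic operations. If some feasible solution covers all blue points, it returns such a solution.*

The constraint on controls is met exactly. Under SETH and for large fixed $k$, giving up one percent of the coverage therefore saves a factor $m^{k/4-o(k)}$ in finding the center.

### 3.4 Linear classification

**Theorem 3.** *Assume SETH, and fix $d\ge2$ and $\varepsilon>0$. Given $m$ red and blue points in $\mathbb Q^d$, a closed halfspace minimizing the number of red points inside plus blue points outside cannot be found in $O(m^{d-\varepsilon})$ time.*

## 4 Conclusion and future works

Under SETH, the leading exponent of exhaustive search is optimal for both unicolor clustering problems of [1]. For the unweighted problem, an arbitrarily small fixed loss in coverage permits a smaller exponent.

These are worst-case results, and they do not show that any particular genetic data set is hard. The threshold $k_0$ is not explicit, because SETH does not specify how $q$ depends on $\gamma$. The constant $C_k$ is large, so Theorem 2 is not a practical replacement for Odin. It remains to determine the best exponent for approximation, with or without weights, and the exact exponent of UCDR for small $k$.

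## Supplementary materials

### S.1 Known results and exhaustive search

**Remark 4** (sparsification [15]). *For every $q$ and $\gamma>0$ there is a $D$ with the following property. A $q$-CNF with $V$ variables can be rewritten, in $2^{\gamma V}\mathrm{poly}(V)$ time, as a disjunction of at most $2^{\gamma V}$ $q$-CNFs on the same variables, each with at most $DV$ clauses.*

Call a formula *$\Delta$-sparse* if each variable occurs in at most $\Delta$ clauses. Apply Remark 4 with $\gamma/2$ and put $\Delta=\lceil 2qD/\gamma\rceil$. In each resulting formula, at most $\gamma V/2$ variables occur more than $\Delta$ times, and we try all their values. Thus $q$-SAT reduces to at most $2^{\gamma V}$ $\Delta$-sparse instances. Instances with an empty clause or with no clause are decided immediately.

**Remark 5** (arrangements [3]). *For fixed $D\ge2$, all faces of an arrangement of $N$ hyperplanes in $\mathbb R^D$ can be listed, with a point in each, in $O(N^D)$ operations.*

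Fix the features. A point $\mathbf x$ is covered exactly when $\boldsymbol\nu\cdot(\mathbf x-\mathbf c)<r$ for all $\boldsymbol\nu\in\{-1,1\}^k$. Coverage is therefore constant on the faces of an arrangement of $2^km$ hyperplanes in the variables $(\mathbf c,r)$. Checking one point of each face solves UCDR in $O(n^km^{k+2})$ operations. For WUCDR, enumerate the features of positive weight and substitute $v_i=w_ic_i$. All conditions become linear in at most $2k+1$ variables, which gives $O(n^km^{2k+2})$.

**Remark 6** (range trees [16]). *For fixed $D$, a set of $N$ weighted points in $\mathbb R^D$ can be preprocessed in $N\log^{O(1)}N$ operations so that a heaviest point in a query orthant, with each side open or closed, is found in $\log^{O(1)}N$ operations.*

### S.2 Encoding clauses by linear forms

**Lemma 7.** *For all $q,\Delta\ge1$ and $0<\gamma<1$ there are integers $Q,W\ge2$ with the following property. Let $d,\ell\ge1$ and $T=Q^\ell$, and let $\varphi$ be a $\Delta$-sparse $q$-CNF with at most $(1-\gamma)d\log T$ variables. Then there are*

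- *a set $Y\subseteq\{0,\dots,T-1\}$ and a surjection $\alpha$ from $Y^d$ onto the assignments of $\varphi$;*
- *for each clause $C$, a vector $\mathbf u_C\in\mathbb Z_{\ge0}^d$ with $\|\mathbf u_C\|_1\le W$ and a set $A_C\subseteq\{0,\dots,T-1\}$,*

*such that every $\mathbf y\in Y^d$ satisfies $0\le\mathbf u_C\cdot\mathbf y<T$ and*

$$\alpha(\mathbf y)\text{ satisfies }C\iff\mathbf u_C\cdot\mathbf y\in A_C .$$

*The sets and vectors are computable in $T\cdot\mathrm{poly}(|\varphi|,d,\ell)$ time, and $\mathbf u_C\ne\mathbf0$ when $C$ is nonempty.*

*Proof.* Put $\chi=q\Delta$. Choose an integer $h$ with $(h-\chi)/(h+2q)\ge1-\gamma/2$. Then choose an integer $\lambda$ so large that $\lambda/(\lambda+1)\ge1-\gamma/2$ and there are $h$ distinct primes $\pi_1,\dots,\pi_h$ between $2^\lambda$ and $2^{\lambda+1}$. Set

$$N=\pi_1\cdots\pi_h,\qquad W=q\,2^{(\lambda+1)q},\qquad Q=WN.$$

We have $\log Q\le(\lambda+1)(h+2q)$, and hence $(1-\gamma)\log Q\le\lambda(h-\chi)$. So $\varphi$ has at most $d\ell\lambda(h-\chi)$ variables.

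Each variable shares a clause with at most $(q-1)\Delta<\chi$ others. We can thus color the variables with $\chi$ colors so that variables in a common clause have different colors. Cut each color class into pieces of size $d\ell\lambda$ and at most one smaller piece. This gives at most $h$ pieces. Divide piece $i$ into blocks $(i,j,g)$ of at most $\lambda$ variables, where $j\in[d]$ and $0\le g<\ell$.

Let $Y$ consist of the numbers $\sum_{g<\ell}y^{(g)}Q^g$ whose digits satisfy $0\le y^{(g)}<N$. The assignment $\alpha(\mathbf y)$ gives the variables of block $(i,j,g)$ the low-order bits of $y_j^{(g)}\bmod\pi_i$. Since $\pi_i\ge2^\lambda$, the Chinese remainder theorem shows that $\alpha$ is surjective.

Suppose the variables of $C$ lie in blocks $(i_t,j_t,g_t)$, for $t=1,\dots,q'$ with $q'\le q$. The indices $i_t$ are distinct because of the coloring. With $\mathbf e_j$ denoting a unit vector, put

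$$P=\prod_t\pi_{i_t},\qquad \mathbf u_C=\sum_t\frac{P}{\pi_{i_t}}\,\mathbf e_{j_t}.$$

Then $\|\mathbf u_C\|_1\le W$. For each $g$, the sum $\sum_t(P/\pi_{i_t})\,y_{j_t}^{(g)}$ is less than $WN=Q$. There are therefore no carries: this sum is digit $g$ of $\mathbf u_C\cdot\mathbf y$ in base $Q$, and $\mathbf u_C\cdot\mathbf y<T$.

Modulo $\pi_{i_t}$, digit $g_t$ equals $(P/\pi_{i_t})\,y_{j_t}^{(g_t)}$, and $P/\pi_{i_t}$ is invertible. Hence the value of every variable of $C$ can be decoded from $\mathbf u_C\cdot\mathbf y$. Let $A_C$ consist of the numbers below $T$ whose decoded values satisfy $C$. For an empty clause this gives $\mathbf u_C=\mathbf0$ and $A_C=\emptyset$. □

The bound $W$ does not depend on $d$. This is what allows us to choose $k$ after $W$ in the next lemma.

### S.3 Reduction to coefficients zero and one

**Lemma 8.** *For every integer $W\ge1$ and $0<\gamma<1$, and all sufficiently large $k$, there are an integer $p$ with $(1-\gamma)k\le p<k$ and sets $G_i\subseteq[p]$, for $p<i<k$, with the following property. For each $\mathbf u\in\mathbb Z_{\ge0}^p$ with $\|\mathbf u\|_1\le W$ there is a $\mathbf b\in\{0,1\}^{k-1}$ such that the equations*

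$$v_i+\sum_{j\in G_i}v_j=0\qquad(p<i<k) \tag{2}$$

*imply $\mathbf b\cdot\mathbf v=-\sum_{j\le p}u_jv_j$.*

*Proof.* Put $J=2W$ and $L=\lceil2J/\gamma\rceil$. The grid $[L]^J$ has $L^J$ points and $JL^{J-1}$ axis-parallel lines. Take $\lfloor(k-1)/(L^J+JL^{J-1})\rfloor$ disjoint copies of it. Number their points $1,\dots,p$. Give each line its own index $i>p$, and let $G_i$ be its set of points. For the remaining indices put $G_i=\emptyset$. As $k$ grows, $p/k$ tends to $1/(1+J/L)>1-\gamma$.

A line that does not contain a point $j$ meets at most one of the $J$ lines through $j$. Indeed, the two lines must lie in the same copy. If they meet, then $j$ disagrees with the first line in exactly one of that line's fixed coordinates, and this coordinate is the direction of the second line.

Call $j$ *requested* if $u_j>0$. We choose $u_j$ lines through each requested point $j$, one line at a time. A new line for $j$ must contain no other requested point, differ from the lines already chosen for $j$, and be disjoint from the lines chosen for other points. Each other requested point excludes at most one direction. Each earlier line also excludes at most one, since lines chosen for other points do not contain $j$. At most $2W-2<J$ directions are excluded, so the choice is always possible.

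To a line $G_i$ chosen for $j$ associate the set $\{i\}\cup(G_i\setminus\{j\})$. These sets are pairwise disjoint, and by (2) the entries of $\mathbf v$ on such a set sum to $-v_j$. Let $\mathbf b$ be the indicator vector of their union. □

### S.4 Geometric realization of a test system

**Lemma 9.** *From a test system of size $Z$ one can construct a target $t$ and an instance with $kS$ features, $2k$ red points and $6Z+2$ blue points, such that:*

*(i) a solution of the system gives a WUCDR solution of value at least $t$, and a uniform solution gives a UCDR solution of value at least $t$;*

*(ii) a WUCDR or UCDR solution of value at least $t$ gives a solution of the system.*

*If $H\ge1$ is an integer bounding all $|o_j(s)|$ and all $|a|$ for $a\in A$, the coordinates can be taken to be integers of $O(\log(2kHU))$ bits, each computed with $O(1)$ operations.*

*Proof.* The features are the pairs $(j,s)\in[k]\times[S]$, and those with first entry $j$ form *group* $j$. Let $\mathbf 1_j$ be the indicator vector of group $j$ and $\mathbf1$ the all-ones vector. Set

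$$\Omega=kU,\quad\Lambda=(k+4)H,\quad\tau=\frac1{4kH},\quad\delta=\frac{2\tau}{\Omega},\quad M=2Z+1.$$

The red points are $\pm(\Lambda\mathbf1+\delta\mathbf1_j)$ for $j\in[k]$. Each of the two *anchors* $\pm\Lambda\mathbf1$ is a blue point repeated $M$ times.

For each test put $b_k=0$, $o_k=0$ and $\nu_j=2b_j-1$. For each $a\in A$, add two blue *test points* $\mathbf x^+,\mathbf x^-$ with

$$x^\pm_{(j,s)}=z_{(j,s)}\pm\Lambda\nu_j,\qquad z_{(j,s)}=2\nu_j\Bigl(\frac a\Omega-o_j(s)\Bigr).$$

The target is $t=2M+\sum_{\text{tests}}(|A|+1)$. Multiplying all coordinates by $2kH\Omega$ makes them integers. We argue with the unscaled points.

Consider a ball that uses one feature $(j,s_j)$ from each group, with center coordinates $c_j$ and positive weights $w_j$ summing to $\Omega$. Put $v_j=w_jc_j$ and $\Sigma=\sum_{j\le k}v_j$, and define $F$ by (1). The distance from its center to a test point satisfies

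$$\operatorname{dist}(\mathbf x^\pm)\ \ge\ \pm\sum_jw_j\nu_j\bigl(x^\pm_{(j,s_j)}-c_j\bigr)=\Lambda\Omega\pm\bigl(2(a-F)+\Sigma\bigr). \tag{3}$$

Equality holds if $|z_{(j,s_j)}-c_j|\le\Lambda$ for all $j$.

**Proof of (i).** Extend a solution by any $s_k$ and by

$$v_k=-\sum_{j<k}v_j,\qquad w_k=\Omega-\sum_{j<k}w_j\ge U.$$

Take $c_j=v_j/w_j$ and $r=\Lambda\Omega+\delta/2$. Then $\Sigma=0$. The domain tests give $w_j\ge1$ and $|c_j|\le kH$. Since $|z_{(j,s)}|\le4H$, equality holds in (3).

The anchors are at distance $\Lambda\Omega<r$, and the red points are at distance $\Lambda\Omega+\delta w_j>r$. At least one point of each test pair is covered, and both are covered when $a=F$. The value is thus at least $t$. For a uniform solution all $k$ weights are equal, so the ball is a UCDR solution after scaling.

**Proof of (ii).** It suffices to consider WUCDR. Both anchors are covered, since otherwise the value is at most $M+2Z<t$. Every group contains a selected feature of positive weight, since otherwise some red point is at the same distance as an anchor. As only $k$ features are selected, there is exactly one in each group. Scale the weights to sum to $\Omega$.

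The red point $\Lambda\mathbf1+\delta\mathbf1_j$ is farther from the center than the anchor $\Lambda\mathbf 1$, so $c_j<\Lambda+\delta/2$. Likewise $c_j>-\Lambda-\delta/2$. It follows that, in coordinate $j$, any red point of sign $\pm$ differs from the center by at most $\Lambda+\delta\mp c_j$. No red point is covered, so

$$r\le(\Lambda+\delta)\Omega-|\Sigma|.$$

If both points of the pair for $a$ are covered, then (3) gives

$$|2(a-F)+\Sigma|<r-\Lambda\Omega\le2\tau-|\Sigma|,$$

and hence $|a-F|<\tau$. This holds for at most one integer $a$ per test, so a test contributes at most $|A|+1$. To reach the target, every test must have an $a\in A$ with $|a-F|<\tau$.

In particular, the domain tests place each $v_j$ and $w_j$, for $j<k$, within $\tau$ of an integer. Rounding them changes any $F$ by at most $k(1+H)\tau\le1/2$. The new value of $F$ is an integer at distance less than $1$ from $a$, so it equals $a$. The rounded values and the selectors solve the system. □

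### S.5 Complexity of the UCDR and WUCDR problems

*Proof of Theorem 1.* We may assume $\varepsilon\le1/2$, since the statements for smaller $\varepsilon$ are stronger. Put $\gamma=\varepsilon/8$. By SETH, choose $q$ such that $q$-SAT has no $O(2^{(1-\gamma)V})$ algorithm. Obtain $\Delta$ from Section S.1, then $Q,W$ from Lemma 7, and then a threshold $k_0\ge2$ from Lemma 8. None of these depends on $\beta$.

We first prove (a) and (b). Put $\mu=1$ for (a) and $\mu=2$ for (b). Fix $k\ge k_0$, take $p$ and the sets $G_i$ from Lemma 8, and suppose that the excluded algorithm exists.

**Storing the variables.** Let $\varphi$ be a $\Delta$-sparse $q$-CNF with at most $V$ variables and at least one clause. Let $T=Q^\ell$, $\ell\ge1$, be the least power of $Q$ for which

$$(1-\gamma)\mu p\log T+p\sigma\ge V,\qquad\text{where }\sigma=\lfloor\beta\log T\rfloor.$$

Minimality gives $(1-\gamma)(\mu+\beta)p\log T\le V+O(1)$. Since $p\ge(1-\gamma)k$,

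$$T^{(\mu+\beta)k}=O\bigl(2^{V/(1-\gamma)^2}\bigr). \tag{4}$$

Set $S=2^\sigma$ and $U=2T$. Place as many variables as possible in $p$ packets of at most $\sigma$ variables each. For $j\le p$, let the selector $s_j$ specify an assignment to packet $j$, with every assignment represented. Delete the literals of these variables from the clauses. At most $(1-\gamma)\mu p\log T$ variables remain, so Lemma 7 applies to the remaining formula with $d=\mu p$. It gives $Y$, $\mathbf u_C$ and $A_C$.

**The tests.** For $j\le p$ write $y_j=-v_j$ and, if $\mu=2$, also $y_{p+j}=2T-w_j$. Impose the following conditions.

1. For $j\le p$, require $v_j\in-Y$. For $p<i<k$, require $v_i\in\{0,\dots,pT\}$ and equation (2).
2. If $\mu=2$ and $j\le p$, require $w_j\in2T-Y$. For all other $j<k$, require $w_j=2T$.
3. For each clause $C$, require

$$\mathbf u_C\cdot\mathbf y+\sum_{j\le p:\ s_j\text{ satisfies }C}w_j\ \in\ A_C\cup\{T,\dots,(2q+1)T\}. \tag{5}$$

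Conditions 1 and 2 are tests, and they include all domain tests. In (5), Lemma 8 replaces $\sum_{j\le p}(\mathbf u_C)_jy_j$ by $\mathbf b\cdot\mathbf v$ with $\mathbf b\in\{0,1\}^{k-1}$. The other terms are integer multiples of the $w_j$, with coefficients depending only on $s_j$, and a constant that we move into the set. So (5) is also a test.

Conditions 1 and 2 allow exactly the vectors $\mathbf y\in Y^{\mu p}$, and they force $T<w_j\le2T$. If no selector satisfies $C$, the left side of (5) is below $T$, and (5) says that $\alpha(\mathbf y)$ satisfies $C$. Otherwise between $1$ and $q$ selectors satisfy $C$, and (5) holds automatically. The system therefore has a solution exactly when $\varphi$ is satisfiable. For $\mu=1$ every solution is uniform.

**Running time.** The size of the system is between $T$ and $O(VT)$, and we may take $H=O(T)$. Lemma 9 produces an equivalent instance with

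$$T\le m=O(VT),\qquad n=kS\le km^\beta,$$

with $2k$ red points and coordinates of $O(\log m)$ bits. Writing it down takes $T^{1+\beta}\mathrm{poly}(V)$ time. Since $(1-\varepsilon)k\ge1$, constructing and solving it takes $T^{(1-\varepsilon)(\mu+\beta)k}\mathrm{poly}(V)$ time.

We do this for at most $2^{\gamma V}$ sparse formulas. By (4), $q$-SAT is decided in $2^{\eta V}\mathrm{poly}(V)$ time, where

$$\eta=\gamma+\frac{1-8\gamma}{(1-\gamma)^2}\le\gamma+\frac{1-8\gamma}{1-2\gamma}\le1-5\gamma.$$

This contradicts the choice of $q$.

**Part (c).** Store variables only in the weights and selectors. Take $p=k-1$, define $T$ and the packets as for $\mu=1$, and apply Lemma 7 with $d=p$. For all $j\le p$, require $v_j=0$ and $y_j:=2T-w_j\in Y$, and impose (5). Every clause test now has $\mathbf b=\mathbf0$, so Lemma 8 is not needed. The argument above applies with $k-1$ in place of $k$ in (4) and in the running time, because $(1-\varepsilon)(k-1)\ge1$ for $k\ge3$. □

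### S.6 Analysis of the approximation algorithm

*Proof of Theorem 2.* We try all sets of $k$ features. Fix one, regard the samples as points of $\mathbb R^k$, and put $\rho=\lceil\sqrt m\rceil$.

**Partitioning the centers.** Given a closed, possibly unbounded interval on axis $i$, call a sample *active* on that axis if its $i$-th coordinate is in the interior of the interval. Process the axes in order. For each product of intervals already chosen on axes $1,\dots,i-1$, cut axis $i$ at

- every $\rho$-th value in the sorted list of all $i$-th coordinates, and
- the $i$-th coordinate of every sample active on an earlier axis.

The first rule leaves fewer than $\rho$ active samples per axis. The second makes each sample active on at most one axis. At most $i\rho$ cuts are made at each stage, so we obtain $O(m^{k/2})$ closed boxes covering $\mathbb R^k$.

**Options for one axis.** Fix a box. Let $P_i$ be the samples active on axis $i$, and add to $P_1$ those active on no axis. Cut the $i$-th side of the box at its active coordinates, into at most $\rho$ closed pieces. Once $c_i$ is restricted to a piece, every $\mathbf x\in P_i$ has a sign vector $\boldsymbol\nu\in\{-1,1\}^k$ such that

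$$\|\mathbf x-\mathbf c\|_1=\boldsymbol\nu\cdot(\mathbf x-\mathbf c)$$

for all such $\mathbf c$ in the box. This vector does not depend on the pieces chosen on other axes.

An *option* for axis $i$ consists of a piece and a quota $t_{\boldsymbol\nu}$ for each $\boldsymbol\nu$. If $P_i$ has $N_{\boldsymbol\nu}$ blue points with sign vector $\boldsymbol\nu$, the allowed quotas are $0$, $N_{\boldsymbol\nu}$ and the numbers $\lceil(1+\varepsilon)^h\rceil\le N_{\boldsymbol\nu}$ for integers $h\ge0$. The option requires $c_i$ to lie in its piece, and imposes for each $\boldsymbol\nu$

$$a_{\boldsymbol\nu}<\boldsymbol\nu\cdot\mathbf c+r\le a'_{\boldsymbol\nu}.$$

Here $a_{\boldsymbol\nu}$ is the $t_{\boldsymbol\nu}$-th smallest value of $\boldsymbol\nu\cdot\mathbf x$ among these blue points, and $a'_{\boldsymbol\nu}$ is the smallest value among the red points of $P_i$ with sign vector $\boldsymbol\nu$. We omit the first inequality if the quota is zero, and the second if there is no such red point. The *profit* of the option is $\sum_{\boldsymbol\nu}t_{\boldsymbol\nu}$. There are $O\bigl(\rho(\varepsilon^{-1}\log m)^{2^k}\bigr)$ options per axis.

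Choose one option for each axis. Any solution $(\mathbf c,r)$ of their inequalities covers no red point, and its value is at least the total profit. Conversely, take an optimal ball, a box and pieces containing its center, and round each of its coverage counts down to an allowed quota. The resulting options are compatible, and their profit is at least $1/(1+\varepsilon)$ times the optimum. If all blue points are covered, no rounding occurs. It therefore suffices to find a compatible tuple of maximum profit.

**Meeting in the middle.** Classify the options by which inequalities they contain, and fix a class for each axis. There are $O(1)$ ways to do this. The coefficients of $(\mathbf c,r)$ are now fixed, and each constant term depends on a single option.

Fourier–Motzkin elimination of $(\mathbf c,r)$ expresses compatibility as $O(1)$ strict or weak linear inequalities in these constant terms. Let $\xi$ be the tuple of options on the first $\lceil k/2\rceil$ axes, and $\zeta$ the tuple on the others. Each inequality has the form

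$$f(\xi)+g(\zeta)\ge0\qquad\text{or}\qquad f(\xi)+g(\zeta)>0.$$

Represent each $\xi$ by the vector of its values $f(\xi)$, weighted by its profit. For a given $\zeta$, the compatible tuples $\xi$ are those in an orthant, and Remark 6 finds a heaviest one.

Including the construction of the options, each box takes $O\bigl((m+m^{(k+1)/4})(\varepsilon^{-1}\log m)^{O(1)}\bigr)$ operations. Multiplying by $O(m^{k/2})$ boxes and at most $n^k$ feature sets gives the stated bound. A ball is recovered by solving the constant-size system of the best tuple. □

### S.7 Complexity of linear classification

*Proof of Theorem 3.* We may assume $\varepsilon\le1$. Put $\gamma=\varepsilon/(8d)$, and obtain $q,\Delta,Q,W$ from $\gamma$ as in Section S.5. Let $\varphi$ be a $\Delta$-sparse $q$-CNF with at most $V$ variables and no empty clause. Apply Lemma 7 with the least $T=Q^\ell$ satisfying $(1-\gamma)d\log T\ge V$.

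Consider the pairs $(\mathbf u,A)$ given by $(\mathbf e_j,Y)$ for $j\in[d]$ and by $(\mathbf u_C,A_C)$ for the clauses. Put $\tau=1/(2W+2)$. For each pair and each $a\in A$, create

$$\text{a blue point }\frac{\mathbf u}{a+\|\mathbf u\|_1-\tau}\qquad\text{and a red point }\frac{\mathbf u}{a+\|\mathbf u\|_1+\tau}.$$

Add $M=1+2\sum|A|$ red copies of the origin. We claim that some halfspace classifies at least $M+\sum(|A|+1)$ points correctly exactly when $\varphi$ is satisfiable.

A halfspace reaching this number must exclude the origin. It can then be written as $\{\mathbf x:(\mathbf y+\mathbf1)\cdot\mathbf x\ge1\}$ with $\mathbf y\in\mathbb R^d$. The blue point for $a$ is classified correctly exactly when $\mathbf u\cdot\mathbf y\ge a-\tau$, and the red point exactly when $\mathbf u\cdot\mathbf y<a+\tau$. At least one of these always holds, and both hold for at most one $a\in A$. So the target is reached exactly when every pair has an $a\in A$ with $\mathbf u\cdot\mathbf y\in[a-\tau,a+\tau)$.

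A vector in $Y^d$ encoding a satisfying assignment meets this condition. Conversely, the condition puts each $y_j$ within $\tau$ of an element of $Y$. After rounding, each $\mathbf u\cdot\mathbf y$ is an integer within $(W+1)\tau=1/2$ of its $a$, and so equals $a$. The rounded vector encodes a satisfying assignment, which proves the claim.

The instance has $m=O(VT)$ points, and $T^d=O(2^{V/(1-\gamma)})$. An $O(m^{d-\varepsilon})$ algorithm would therefore decide $q$-SAT in $2^{\eta V}\mathrm{poly}(V)$ time with

$$\eta=\gamma+\frac{1-8\gamma}{1-\gamma}\le1-6\gamma,$$

contradicting the choice of $q$. □
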